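\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\wfds}{\textup{WFDS}}
\newcommand{\dwfs}{\textup{D-WFS}}
\newcommand{\uwfs}{\textup{U-WFS}}
\newcommand{\At}{\mathit{At}}
\newcommand{\head}{\mathit{head}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\la}{\leftarrow}
\newcommand{\can}{\mathrm{can}}
\newcommand{\Lft}{\mathrm{Lft}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Read}{\mathrm{read}}
\newcommand{\Sem}{\mathcal{M}}
\newcommand{\TT}{\mathbf{T}^*}

\title{Comparing Well-founded Semantics for Disjunctive Logic Programs:
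Counterexamples and Short Proofs of Corrected Equivalences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The well-founded semantics has been extended to disjunctive logic programs in
several ways. Wang and Zhou (arXiv:cs/0301010) state that three extensions,
based on argumentation, program transformations and unfounded sets, coincide.
We show that this is false for the definitions given there, and we give short
proofs of two corrected statements for finite propositional programs over an
infinite supply of atoms. The first keeps their transformation-based semantics
and modifies the other two. Its proof reduces all three to one operator on
minimal models, and reveals that this semantics can be inconsistent. The second
keeps the resolution form of their argumentation-based semantics, which is
consistent, while restricting the transformations and modifying the unfounded
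sets. Each statement comes with a bottom-up procedure.
\end{abstract}

\section{Introduction}\label{sec:intro}

The well-founded semantics \cite{vrs91} is the standard account of skeptical
reasoning with normal logic programs. For programs with disjunctive heads there
are many competing accounts; see \cite{kh06} for a comparison. Brass and Dix
\cite{bd98,bd99} define $\dwfs$ as the weakest semantics invariant under certain
program transformations. Wang \cite{wan00} defines $\wfds$ through attacks
between hypotheses. Leone, Rullo and Scarcello \cite{lrs97} carry unfounded sets
over to disjunctive programs.

Wang and Zhou \cite{wz03}, continuing \cite{wan01}, set out to unify these
approaches. They add a transformation to obtain $\dwfs^*$, define a semantics
$\uwfs$ from unfounded sets, and give a resolution form $\wfds'$ of $\wfds$,
which they identify with $\wfds$. Their main result (Theorems 6.5 and 7.1) is
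\[
\wfds=\dwfs^*=\uwfs .
\]
This statement cannot be proved as it stands, because it is false. We therefore
determine what is true when one of its two principal semantics is held fixed.

\begin{enumerate}
\item A program of two rules separates $\dwfs^*$ from both $\wfds$ and $\wfds'$
(Example~\ref{ex:main}). A program of three rules separates $\uwfs$ from all of
them (Example~\ref{ex:cases}).

\item We keep $\dwfs^*$ and its five transformations unchanged. We modify the
other two semantics so that they reason by cases over the extensions of what is
currently known. For the resulting semantics $\wfds^c$ and $\uwfs^c$ we prove
\[
\wfds^c=\dwfs^*=\uwfs^c
\]
and obtain a bottom-up procedure (Theorems~\ref{thm:main} and~\ref{thm:unf}).
The modifications are substantial, and they have to be: $\dwfs^*$ turns out to
be inconsistent on the program $a\la\naf a$.

\item We keep $\wfds'$ unchanged. We restrict the transformations, and apply a
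modified notion of unfounded set after the positive body atoms have been resolved
away. For the resulting semantics we prove consistency and
\[
\wfds'=\dwfs^\circ=\uwfs^\circ ,
\]
again with a bottom-up procedure (Theorem~\ref{thm:alt}). One inclusion of the
original claim follows with no change of definitions: $\wfds'\subseteq\dwfs^*$.
\end{enumerate}

These equivalences hold for all finite propositional programs, with atoms drawn
from a fixed infinite set. Our comments on \cite{wz03} concern the arXiv text of
January 2003. We have not examined the later journal version, and we make no
claim about the top-down procedure D-SLS, which \cite{wz03} quotes from another
paper.

The argument in \cite{wz03} follows resolution derivations through each
transformation, argues that the residual program is unaffected, and compares
fixpoint iterations stage by stage. Our proof of item~2 needs none of these
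steps. Each semantics is described by the minimal models of the reducts of a
program that respect the assumptions made. Four transformations leave these
models unchanged, and the fifth leaves them unchanged at every fixpoint.

Several ingredients are due to others. The method of reducing to a residual
program, the preservation of minimal models under unfolding, and the use of
iterated minimal model reasoning come from Brass and Dix \cite{bd98,bd99}; this is
the work closest to our proof. Our subsumption relation is known from the study
of strong equivalence \cite{lc07}; see also \cite{eftw04,wong08}. The link between
unfounded sets and minimality is from \cite{lrs97}. Apart from the
Knaster--Tarski theorem, we prove everything we use.

Section~\ref{sec:prelim} fixes notation and introduces the operator.
Sections~\ref{sec:arg} and~\ref{sec:trans} relate it to argumentation and to
transformations. Section~\ref{sec:bottom} gives the bottom-up procedure and the
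first equivalence, and Section~\ref{sec:unf} adds unfounded sets.
Section~\ref{sec:alt} treats $\wfds'$, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix an infinite set $\At$ of atoms. A common language is needed because
transformations change the atoms occurring in a program; it is implicit in
\cite[Example 5.2]{wz03}. We write $X+x$ and $X-x$ for adding and removing one
element.

A \emph{program} $P$ is a finite set of rules $H\la B,\naf C$, where $H,B,C$ are
finite sets of atoms and $H\ne\emptyset$. The head $H$ is read as a disjunction,
and $\head(P)$ is the union of all heads. A \emph{fact} is a rule with empty body.
A program is \emph{negative} if $B=\emptyset$ in every rule; we then abbreviate
$H\la\naf C$ to $(H,C)$. The rule $H\la B,\naf C$ \emph{subsumes}
$H'\la B',\naf C'$ if
\[
B\subseteq B',\qquad C\subseteq C',\qquad H\subseteq H'\cup C'.
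\]

A \emph{positive disjunction} is a finite nonempty set of atoms, and a
\emph{negative disjunction} is a finite nonempty set of literals $\naf a$. A
\emph{model state} is a set of such disjunctions, closed under passing to larger
disjunctions of the same sign. The letter $A$ always denotes a positive
disjunction. As a model state, $\naf F$ consists of the negative disjunctions
containing some $\naf a$ with $a\in F$.

For $G\subseteq\At$, thought of as the atoms assumed false, the \emph{reduct} is
\[
P_G=\{H\la B\mid (H\la B,\naf C)\in P,\ C\subseteq G\}.
\]
A \emph{model} of $P_G$ is a set of atoms that meets $H$ whenever it includes $B$,
for every rule $H\la B$ of $P_G$. The set $\At$ is a model. If $M$ is a model, so
is the finite set $M\cap\head(P)$. Hence every model includes a minimal one, and
minimal models lie in $\head(P)$.

\begin{definition}\label{def:phi}
A \emph{$G$-model} of $P$ is a model of $P_G$ disjoint from $G$. Put
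\begin{align*}
\Phi_P(F)&=\{a\mid \text{for all $G\supseteq F$, no minimal $G$-model of $P$
contains $a$}\},\\
\Pos_P(F)&=\{A\mid \text{every $F$-model of $P$ meets $A$}\}.
\end{align*}
The operator $\Phi_P$ is monotone. With $F_P=\lfp(\Phi_P)$, let
$\Sem(P)=\Pos_P(F_P)\cup\naf F_P$.
\end{definition}

The minimal $G$-models are just the minimal models of $P_G$ that are disjoint
from $G$. If $F\subseteq G$, every $G$-model is an $F$-model, so $\Pos_P$ is
monotone. Finally,
\begin{equation}\label{eq:nonhead}
\At-\head(P)\subseteq\Phi_P(F)\quad\text{for every }F.
\end{equation}

\section{Argumentation and well-founded semantics}\label{sec:arg}

We first recall $\wfds$. A set $G$ of atoms stands for the hypothesis that all of
them are false.\footnote{Hypotheses in \cite{wz03} may also contain longer
negative disjunctions. Reducts and support depend only on the literals of a
hypothesis. So an attacker can be cut down to its literals, and an attack on these
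is an attack on the whole. The same literals are therefore admissible in both
formulations.}
Let $\can(P_G)$ be the set of minimal positive disjunctions true in all models of
$P_G$. We say that $G$ \emph{supports} $A$ if $A\subseteq D\subseteq A\cup G$ for
some $D\in\can(P_G)$. It \emph{attacks} $Y$, written $G\leadsto Y$, if it supports
some $A\subseteq Y$. The literal $\naf a$ is \emph{admissible} with respect to $F$
if $F$ attacks every hypothesis supporting $a$. Starting from $\emptyset$,
repeatedly replace $F$ by the set of atoms whose negations are admissible. For the
limit $F$, the model state $\wfds(P)$ is generated by $\naf F$ and the
disjunctions that $F$ supports.

The semantics $\wfds'$ is defined in the same way, with $\can(P_G)$ replaced by
the set of all disjunctions derivable from $P_G$ by hyperresolution (recalled in
Section~\ref{sec:body}). For a negative program this is the set of heads of $P_G$.

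\begin{example}\label{ex:wfds}
Let $P_1$ be the program
\[
a\vee b\la\naf b,\qquad\qquad b\la\naf b,\ \naf c .
\]
Under either definition, $\{b\}$ supports $a$ and $\{b,c\}$ supports $b$. A
hypothesis not containing $b$ has an empty reduct and attacks nothing, so it makes
neither $\naf a$ nor $\naf b$ admissible. By induction on the iteration, $\naf a$
belongs to neither $\wfds(P_1)$ nor $\wfds'(P_1)$.
\end{example}

We shall see that $\dwfs^*$ does derive $\naf a$ here. To match it, we let an
opponent of $\naf a$ extend the current hypothesis to some $G$, derive a
disjunction $D$ containing $a$, and then deny the rest of $D$. The defence may use
all of $G$.

\begin{definition}\label{def:wfdsc}
Let $\mathcal A^c_P(F)$ be the set of atoms $a$ such that $G\leadsto G\cup(D-a)$
whenever $G\supseteq F$ and $a\in D\in\can(P_G)$. With $F=\lfp(\mathcal A^c_P)$,
put
\[
\wfds^c(P)=\{A\mid F\leadsto F\cup A\}\cup\naf F .
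\]
\end{definition}

Unless $F$ attacks itself, the positive part is generated by the disjunctions that
$F$ supports, as before.

\begin{proposition}\label{prop:arg}
For every program $P$, $\wfds^c(P)=\Sem(P)$.
\end{proposition}

\begin{proof}
A set $Y$ meets every model of $P_G$ iff it includes a member of $\can(P_G)$. When
$Y\supseteq G$, this is equivalent to $G\leadsto Y$. In particular,
$F\leadsto F\cup A$ iff $A\in\Pos_P(F)$. It remains to show
$\mathcal A^c_P=\Phi_P$.

Suppose that $a\in D\in\can(P_G)$ and $G$ does not attack $G\cup(D-a)$. Some
minimal model of $P_G$ then avoids $G\cup(D-a)$. It is a minimal $G$-model, and it
contains $a$ because it meets $D$.

Conversely, let $a$ lie in a minimal $G$-model $M$. No model of $P_G$ lies inside
$M-a$, so $(\At-M)+a$ includes some $D\in\can(P_G)$. Since $M$ meets $D$, we have
$a\in D$. Since $M$ avoids $G\cup(D-a)$, this set is not attacked by $G$.
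\end{proof}

\section{Transformation-based semantics}\label{sec:trans}

A \emph{BD-semantics} assigns to each program $P$ a model state that contains $A$
whenever $P$ has the fact $A\la$, and contains $\naf a$ whenever
$a\notin\head(P)$. The set $\TT$ of \cite{wz03} has five transformations.
\begin{itemize}
\item \textbf{Unfolding}: replace a rule $H\la b,B,\naf C$ by all rules
$H\cup(H'-b)\la B,B',\naf C,\naf C'$, where $H'\la B',\naf C'$ is in the program
and $b\in H'$.
\item \textbf{Elimination of tautologies}: delete a rule whose head meets its
positive body.
\item \textbf{Elimination of s-implications}: delete a rule that is an
s-implication of another rule.
\item \textbf{Positive reduction}: delete $\naf c$ from a rule, if $c$ is in no
head.
\item \textbf{Negative reduction}: delete $H\la B,\naf C$, if there is a fact
$A\la$ with $A\subseteq C$.
\end{itemize}
The definition of s-implication in \cite[Definition 8]{wz03} is partly informal.
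We use only the following two properties, so our results hold for every reading
that has them.
\begin{enumerate}
\item[(S1)] A rule $r'\neq r$ is an s-implication of $r$ if $r$ results from $r'$
by deleting head atoms and body literals,\footnote{This is the Elimination of
nonminimal rules of \cite{bd99}. The inclusions in the first clause of Definition~8
of \cite{wz03} are printed in reverse; the surrounding text and examples use the
direction given here.} or by turning one body literal $\naf c$ into a head
atom~$c$.
\item[(S2)] Every s-implication of $r$ is subsumed by $r$.
\end{enumerate}
Write $P\equiv P'$ if the two programs are connected by transformations in $\TT$,
used in either direction.

\begin{definition}[\cite{wz03}]
$\dwfs^*$ is the weakest (pointwise least) BD-semantics that is invariant under
$\TT$, that is, takes the same value on $P$ and $P'$ whenever $P\equiv P'$.
\end{definition}

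Its existence will be part of Theorem~\ref{thm:main}.

\begin{example}\label{ex:main}
Positive reduction turns $P_1$ of Example~\ref{ex:wfds} into
\[
P_1'=\{a\vee b\la\naf b;\quad b\la\naf b\}.
\]
The first rule can now be deleted by (S1), after which $a$ is in no head. So
$\naf a\in\dwfs^*(P_1)$, and $\dwfs^*$ equals neither $\wfds$ nor $\wfds'$. This
refutes Theorem~6.5 of \cite{wz03}.

Moreover, $a$ occurs in no member of any $\can((P_1')_G)$, so
$\naf a\in\wfds(P_1')$. Thus $\wfds$ is not invariant under Positive reduction.
The argument of Example~\ref{ex:wfds} gives $\naf a\notin\wfds'(P_1')$, so $\wfds$
and $\wfds'$ differ as well.
\end{example}

\begin{proposition}\label{prop:inv}
$\Sem$ is a BD-semantics. It is invariant under $\TT$, and under deleting any rule
subsumed by another.
\end{proposition}

\begin{proof}
Every $F$-model meets every fact. With \eqref{eq:nonhead}, this gives the first
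claim.

Deleting a tautology or a subsumed rule does not change the $G$-models, for any
$G$. For the latter, let $H\la B,\naf C$ subsume $H'\la B',\naf C'$, where
$C'\subseteq G$. A $G$-model of the first rule that includes $B'$ meets
$H\subseteq H'\cup G$, and so meets $H'$. This covers s-implications and Negative
reduction.

Let $P'$ result from $P$ by unfolding $r=(H\la b,B,\naf C)$. Every model of $P_G$
is a model of $P'_G$. So the two reducts have the same minimal models, provided
every minimal model $M$ of $P'_G$ satisfies $P_G$. If it does not, it violates the
reduct of $r$: we have $C\subseteq G$, $B+b\subseteq M$ and $H\cap M=\emptyset$.
By minimality, $M-b$ violates the reduct of some $r'\in P'$, whose head therefore
meets $M$ exactly in $b$. As $b\notin H$, no new rule has $b$ in its head, so
$r'\in P$. But then $M$ violates the reduct of the new rule formed from $r$ and
$r'$, a contradiction.

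Finally, let $P'$ result from $P$ by Positive reduction of $\naf c$. Then
$P_G=P'_G$ whenever $c\in G$, so the two programs have the same $\Phi$ and $\Pos$
on sets containing $c$. By \eqref{eq:nonhead}, every fixpoint of $\Phi_P$ or
$\Phi_{P'}$ contains $c$.
\end{proof}

The next lemma explains the strength of $\TT$. The key point is that a rule with
both $c$ and $\naf c$ in its body is an s-implication of a tautology. So $\TT$
implicitly contains the Elimination of contradictions, which Brass and Dix
\cite{bd97} use for the stable semantics.

\begin{lemma}\label{lem:sub}
If a rule $(H,C)$ of a negative program $N$ subsumes $(H',C')$, where
$H'\ne\emptyset$, then $N\equiv N+(H',C')$.
\end{lemma}

\begin{proof}
For negative rules, write $r\Rightarrow r'$ if $N\equiv N+r'$ for every negative
program $N$ containing $r$. This relation is transitive, since
$r\Rightarrow r'\Rightarrow r''$ gives
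$N\equiv N+r'\equiv N+r'+r''\equiv N+r''$. By (S1),
$(H,C)\Rightarrow(H\cup H',C')$. The atoms of $H-H'$ lie in $C'$, and we remove them
from the head one at a time. So it suffices to prove
\[
(E+c,C')\Rightarrow(E,C')\qquad\text{for $E\neq\emptyset$ and $c\in C'-E$.}
\]
Let $N$ contain $(E+c,C')$. Add the tautology $E+c\la c,\naf(C'-c)$, add its
s-implication $E\la c,\naf C'$, and delete the tautology. Unfolding the added rule
on $c$ gives $N\equiv N\cup U$, where $U$ is the set of new rules and
$(E,C')\in U$. Since $c\notin E$, the same steps applied to $N+(E,C')$ also end in
$N\cup U$.
\end{proof}

In particular, if two negative rules with nonempty heads subsume each other, one
may replace the other in a negative program.

\section{Bottom-up Computation}\label{sec:bottom}

The computation first removes positive body atoms and then simplifies the negative
program that is left.

\subsection{Removing Positive Body Atoms}\label{sec:body}

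\begin{lemma}\label{lem:neg}
For every program $P$ there is a negative program $N\equiv P$.
\end{lemma}

\begin{proof}
Take an atom $b$ occurring in a positive body. Delete all tautologies, then unfold
on $b$ each rule with $b$ in its positive body. No rule involved has $b$ in both
its head and its positive body, so the new rules have it in neither. Thus $b$
disappears from all positive bodies, and no atom previously absent from them
appears. Repeat.
\end{proof}

One can also use the \emph{least fixpoint transformation} $\Lft(P)$ of
\cite{bd99,wan00}. It is the least negative program closed under hyperresolution:
if $H\la b_1,\dots,b_m,\naf C$ is in $P$ and $(H_i,C_i)\in\Lft(P)$ with
$b_i\in H_i$ for all $i$, then
\[
\Bigl(H\cup\bigcup_i(H_i-b_i),\ C\cup\bigcup_i C_i\Bigr)\in\Lft(P).
\]
Negative literals are simply collected along a derivation. Hence the heads of
$\Lft(P)_G$ are exactly the disjunctions derivable from $P_G$.

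\begin{lemma}\label{lem:lft}
For every program $P$, $\Sem(\Lft(P))=\Sem(P)$.
\end{lemma}

\begin{proof}
Models of $P_G$ satisfy $\Lft(P)_G$. As for unfolding, it suffices to show that a
minimal model $M$ of $\Lft(P)_G$ satisfies each rule $H\la b_1,\dots,b_m$ of $P_G$.
If all $b_i$ are in $M$, minimality gives heads $H_i$ of $\Lft(P)_G$ with
$H_i\cap M=\{b_i\}$. Then $M$ meets $H\cup\bigcup_i(H_i-b_i)$, and so meets $H$.
\end{proof}

\subsection{Residual Programs}

During simplification we allow negative rules with empty heads.
Definition~\ref{def:phi} and the invariance arguments for subsumed rules and
Positive reduction apply to them unchanged. There are three reduction steps:
\begin{enumerate}
\item[(R1)] replace $(H,C)$ by $(H-C,C)$, if $H$ meets $C$;
\item[(R2)] delete a rule subsumed by another;
\item[(R3)] delete $\naf c$ from a rule, if $c$ is in no head.
\end{enumerate}
Each step shortens the program. A set of rules reached from $N$ to which no step
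applies is a \emph{residual program} of $N$; we do not need it to be unique. Step
(R1) preserves $G$-models, so all three steps preserve $\Sem$. Put
\[
\Read(K)=\{A\mid H\subseteq A\text{ for some }(H,\emptyset)\in K\}
\ \cup\ \naf(\At-\head(K)).
\]

\begin{lemma}\label{lem:read}
If $K$ is a residual program of $N$, then $\Sem(N)=\Read(K)$.
\end{lemma}

\begin{proof}
We compute $\Sem(K)$. Let $F=\At-\head(K)$. Since (R3) does not apply, no atom of
$F$ occurs in $K$. Given $(H,C)\in K$ and $a\in H$, put $G=F\cup C$ and
$M=\At-(G\cup(H-a))$. Since (R1) does not apply, $a\in M$. If $M$ violated the
reduct of a rule $(H',C')\in K$ with $C'\subseteq G$, we would have
$C'\subseteq C$, $H'\subseteq H\cup C$ and $a\notin H'$, so (R2) would apply. Thus
$M$ is a $G$-model. A minimal $G$-model inside $M$ meets $H$, and so contains $a$.

This shows $\Phi_K(F)\subseteq F$, and \eqref{eq:nonhead} gives $F_K=F$. The
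$F$-models are the subsets of $\head(K)$ meeting the head of every fact of $K$. So
$A\in\Pos_K(F)$ iff $\head(K)-A$ is not an $F$-model, iff $A$ includes the head of
a fact.
\end{proof}

To simulate reductions within $\TT$, we encode empty heads. For an atom $x$ not
occurring in $K$, let
\[
K^x=\{(H+x,\,C+x)\mid (H,C)\in K\}.
\]

\begin{lemma}\label{lem:sim}
If two negative programs $N$ and $N'$ (with nonempty heads) reduce to the same
$K$, then $N\equiv N'$.
\end{lemma}

\begin{proof}
Choose $x$ occurring in neither program. Positive reduction, used backwards, adds
$\naf x$ to every rule of $N$. The rules $(H,C+x)$ and $(H+x,C+x)$ subsume each
other, so $N\equiv N^x$ by Lemma~\ref{lem:sub}.

Next, if one step reduces $L$ to $L_1$, then $L^x\equiv L_1^x$. Indeed, (R1)
becomes an exchange of rules that subsume each other, (R2) remains the deletion of
a subsumed rule, and (R3) remains a Positive reduction. Hence $N\equiv K^x$, and
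likewise $N'\equiv K^x$.
\end{proof}

\subsection{Equivalence of $\wfds^c$ and $\dwfs^*$}

\begin{theorem}\label{thm:main}
The semantics $\dwfs^*$ exists. For every program $P$ and every residual program
$R$ of $\Lft(P)$,
\[
\wfds^c(P)=\dwfs^*(P)=\Sem(P)=\Read(R).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:arg} and Lemmas~\ref{lem:lft} and~\ref{lem:read} give
$\wfds^c(P)=\Sem(P)=\Read(R)$. By Proposition~\ref{prop:inv}, it remains to show
$\Sem(P)\subseteq\mathcal S(P)$ for every BD-semantics $\mathcal S$ invariant under
$\TT$.

Take a negative program $N\equiv P$ and a residual program $K$ of $N$, so that
$\Sem(P)=\Read(K)$. Let $Q\in\Read(K)$ be a negative literal or a positive
disjunction, and let $y$ be an atom occurring in neither $K$ nor $Q$. Put $N'=K^y$
if $Q$ is negative, and $N'=K^y+(Q,\emptyset)$ if $Q$ is positive. In both cases
$Q\in\mathcal S(N')$ by the definition of a BD-semantics.

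Now $N'$ reduces to $K$. Step (R1) removes $y$ from the heads, (R3) removes
$\naf y$, and (R2) removes the added fact unless it is already in $K$. By
Lemma~\ref{lem:sim}, $N'\equiv N\equiv P$. Therefore $Q\in\mathcal S(P)$.
\end{proof}

\begin{example}\label{ex:explode}
The program $\{a\la\naf a\}$ reduces to $\{(\emptyset,\emptyset)\}$. So $\dwfs^*$
derives every disjunction from it, including both $a$ and $\naf a$. Consequently,
no BD-semantics invariant under $\TT$ agrees with the well-founded semantics on
all normal programs. The bottom-up procedure of \cite[Theorem 6.4]{wz03} derives
neither $a$ nor $\naf a$ here, so it too needed correction.
\end{example}

This collapse cannot happen if $P$ has a stable model $M$. In that case $M$ is a
minimal $G$-model for $G=\At-M$, so $\Phi_P(G)\subseteq G$ and $F_P\subseteq G$.
Thus $M$ is an $F_P$-model and satisfies all of $\dwfs^*(P)$.

\section{Unfounded Sets}\label{sec:unf}

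We recall the definitions of \cite[Section 7]{wz03}. A body $B,\naf C$ is
\emph{true} in a model state $S$ if all its literals are in $S$. It is \emph{false}
in $S$ if $\naf b\in S$ for some $b\in B$, or the positive disjunction $C$ is in
$S$. A set $X$ of atoms is \emph{unfounded} with respect to $S$ if every rule
$H\la B,\naf C$ whose head meets $X$ satisfies one of these conditions:
\begin{enumerate}
\item[(U1)] its body is false in $S$;
\item[(U2)] $B$ meets $X$;
\item[(U3)] if its body is true in $S$, then $H-X\in S$.
\end{enumerate}
Let $\mathcal T_P(S)$ be generated by those $A$ for which some rule has a body true
in $S$ and a head $H\supseteq A$ with $\naf h\in S$ for all $h\in H-A$. Let
$\mathcal U_P(S)$ be the greatest unfounded set, when there is one. Then $\uwfs(P)$
is the limit of
\begin{equation}\label{eq:W}
W_0=\emptyset,\qquad W_{k+1}=\mathcal T_P(W_k)\cup\naf\mathcal U_P(W_k).
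\end{equation}

\begin{example}\label{ex:cases}
Let $P_2=\{a\vee b\la;\ \ c\la a;\ \ c\la b\}$. This program has no negation, and
hyperresolution derives $c$. So $c$ belongs to $\wfds(P_2)$, $\wfds'(P_2)$ and
$\dwfs^*(P_2)$. However, suppose that $S$ contains none of $a$, $b$, $\naf a$,
$\naf b$. Then the first rule keeps $a$ and $b$ out of every unfounded set, and
$\mathcal T_{P_2}(S)$ is generated by $a\vee b$. By induction this holds for every
$W_k$, so $c\notin\uwfs(P_2)$. This refutes Theorem~7.1 of \cite{wz03}.
\end{example}

What is missing is reasoning by cases. We keep (U1)--(U3) and change the operator.
For disjoint sets $M$ and $G$, let $I(M,G)$ be the model state generated by the
atoms of $M$ and by $\naf G$. Call it a \emph{case} of $S$ if it includes $S$ and
contains the head of every rule whose body is true in it. The second requirement
says exactly that $M$ is a $G$-model.

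\begin{definition}
Let $\mathcal W^c_P(S)$ be generated by the positive disjunctions belonging to
every case of $S$, and the literals $\naf a$ such that, for every case $I$ of $S$,
some set unfounded with respect to $I$ contains $a$. Larger states have fewer
cases, so $\mathcal W^c_P$ is monotone. Put $\uwfs^c(P)=\lfp(\mathcal W^c_P)$.
\end{definition}

\begin{theorem}\label{thm:unf}
For every program $P$, $\uwfs^c(P)=\dwfs^*(P)$.
\end{theorem}

\begin{proof}
Let $M$ be a $G$-model. In $I(M,G)$ a false body is not true, so (U1) implies (U3).
Hence $X$ is unfounded iff $M-X$ satisfies the rules of $P_G$ whose heads meet $X$.
It satisfies the other rules because $M$ does. Thus $X$ is unfounded iff $M-X$ is a
$G$-model, and $a$ lies in an unfounded set iff some $G$-model inside $M$ omits
$a$. This holds for all $G$-models $M$ iff no minimal $G$-model contains $a$.

The cases of $\naf F$ are the states $I(M,G)$ with $G\supseteq F$ and $M$ a
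$G$-model. Each such $M$ is an $F$-model, so these are also the cases of
$\Pos_P(F)\cup\naf F$. Therefore
\[
\mathcal W^c_P(\naf F)=\mathcal W^c_P(\Pos_P(F)\cup\naf F)
=\Pos_P(F)\cup\naf\Phi_P(F).
\]
Taking $F=F_P$ shows that $\Sem(P)$ is a fixpoint. If $S$ is any fixpoint and
$F=\{a\mid\naf a\in S\}$, monotonicity gives
$S\supseteq\Pos_P(F)\cup\naf\Phi_P(F)$. Then $\Phi_P(F)\subseteq F$, so
$F_P\subseteq F$ and $\Sem(P)\subseteq S$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{The Alternative Definition of WFDS}\label{sec:alt}

By Example~\ref{ex:explode}, a consistent semantics requires weaker
transformations. We now keep $\wfds'$ fixed. We choose it rather than $\wfds$
because the latter is not even invariant under Positive reduction.

A \emph{weak reduction} of a negative program is a Positive reduction, or the
deletion of a rule subsumed by a different rule that is a fact. The second kind
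includes Negative reduction. It also covers the motivating example of \cite{wz03},
in which $l\vee p\la$ removes $b\vee l\la\naf p$.

\begin{definition}
$\dwfs^\circ$ is the weakest BD-semantics invariant under $P\mapsto\Lft(P)$ and
under weak reductions of negative programs. $\uwfs^\circ(P)$ is the limit of
\eqref{eq:W} for the program $\Lft(P)$, where $X$ now counts as unfounded with
respect to $S$ if $(H-X)\cup C\in S$ for every rule $(H,C)$ whose head meets $X$.
\end{definition}

The new condition reads (U3) as saying that $S$ entails the implication from the
body to $H-X$. For negative programs it includes (U1), and (U2) never applies.

Let $N=\Lft(P)$. By the description of $\Lft(P)_G$ in Section~\ref{sec:body}, the
attack relation of $\wfds'$ is
\[
F\leadsto' Y\iff\text{some $(H,C)\in N$ has $C\subseteq F$,
$H\subseteq Y\cup F$ and $H\cap Y\neq\emptyset$.}
\]
It is monotone in $F$ and in $Y$. A hypothesis supports $a$ iff it includes
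$(H-a)\cup C$ for some $(H,C)\in N$ with $a\in H$. So admissibility is given by the
monotone operator
\[
\Psi_N(F)=\{a\mid F\leadsto'(H-a)\cup C\text{ for all $(H,C)\in N$ with $a\in H$}\}.
\]
Its values include $\At-\head(N)$, so its iteration from $\emptyset$ is finite.
With $\Att_N(F)=\{A\mid F\leadsto' A\}$ and $F^*=\lfp(\Psi_N)$, we have
$\wfds'(P)=\Att_N(F^*)\cup\naf F^*$.

Call $F$ \emph{self-consistent} if it does not attack itself, that is, if no rule of
$N$ has $H\cup C\subseteq F$. For such $F$, an attack on $Y\cup F$ is an attack on
$Y$. The first part of the next lemma is an analogue of Dung's argument for
grounded extensions \cite{dung95}; see also \cite{wan00}.

\begin{lemma}\label{lem:alt}
If $F$ is self-consistent, so is $X=\Psi_N(F)$. Moreover, $X$ is the greatest
unfounded set, in the new sense, for any state with positive part $\Att_N(F)$.
\end{lemma}

\begin{proof}
Let $(H,C)$ be a rule whose head meets $X$. Then $F$ attacks $H\cup C$. Choose a
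minimal $Y\subseteq H\cup C$ that $F$ attacks, say through $(H',C')$. By minimality,
$Y\subseteq H'$. If $b\in Y\cap X$, then $F$ attacks
$(H'-b)\cup C'\subseteq(Y-b)\cup F$, and hence attacks $Y-b$, a contradiction. So
$F\leadsto'(H\cup C)-X$.

This shows that $X$ is unfounded. Since $\emptyset$ is never attacked, it also shows
that $X$ is self-consistent. Finally, if $X'$ is unfounded and $a\in X'$, then
$a\in X$ because $H-X'\subseteq H-a$ for every head $H$.
\end{proof}

\begin{theorem}\label{thm:alt}
The semantics $\dwfs^\circ$ and $\uwfs^\circ$ are well defined. Let $P$ be a program
and let $K$ result from $\Lft(P)$ by applying weak reductions until none applies.
Then
\[
\wfds'(P)=\dwfs^\circ(P)=\uwfs^\circ(P)=\Read(K),
\]
and this model state is consistent.
\end{theorem}

\begin{proof}
\emph{Unfounded sets.} In \eqref{eq:W} for $N=\Lft(P)$, let
$F_k=\{a\mid\naf a\in W_k\}$. The sets $F_0=\emptyset$ and $F_1=\At-\head(N)$ are
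self-consistent. The positive part of $W_{k+1}$ is $\Att_N(F_k)$. By
Lemma~\ref{lem:alt} and induction, every $W_k$ is defined, every $F_k$ is
self-consistent, and $F_{k+2}=\Psi_N(F_k)$. Since
$F_0\subseteq F_1\subseteq F_2$, the sequence increases, and its even terms show
that it reaches $F^*$. So $F^*$ is self-consistent and
$\uwfs^\circ(P)=\wfds'(P)$.

\emph{Invariance.} The description above shows that $\wfds'$ is a BD-semantics.
It is invariant under $\Lft$ because $\Lft(N)=N$ for negative $N$. A Positive
reduction of $\naf c$ changes neither $\Att$ nor $\Psi$ on sets containing $c$, and
all fixpoints contain $c$.

Now delete $(H,C)$ in the presence of another rule $(A,\emptyset)$ with
$A\subseteq H\cup C$, and consider any $F$ with $A\not\subseteq F$. If $F$ attacks $Y$
through $(H,C)$, then $A\subseteq Y\cup F$, so $F$ attacks $Y$ through the fact.
Thus $\Att(F)$ is unchanged. The requirement $F\leadsto'(H-a)\cup C$ in $\Psi$
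follows from $F\leadsto' A-a$. The latter is automatic if $a\notin A$, and is
required by the fact if $a\in A$. Thus $\Psi(F)$ is unchanged too. The least
fixpoints before and after the deletion are self-consistent, so neither includes
$A$. Each is therefore a fixpoint of the other operator, and they coincide.

\emph{Reading off.} Let $F=\At-\head(K)$. No atom of $F$ occurs in $K$, so $F$
attacks $Y$ in $K$ iff $Y$ includes the head of a fact. For $(H,C)\in K$ and
$a\in H$, the set $(H-a)\cup C$ includes no such head, since that fact would be a
different rule subsuming $(H,C)$. Hence $F=\lfp(\Psi_K)$ and
$\wfds'(P)=\wfds'(K)=\Read(K)$.

Any BD-semantics $\mathcal S$ with the required invariance satisfies
$\Read(K)\subseteq\mathcal S(K)=\mathcal S(P)$. So $\wfds'$ is the weakest one.
Finally, all heads of $K$ are nonempty, so $\Read(K)$ is satisfied by making exactly
the atoms of $\head(K)$ true.
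\end{proof}

\begin{corollary}
For every program $P$, $\wfds'(P)\subseteq\dwfs^*(P)$. Equality holds if none of
\textup{(R1)--(R3)} applies to the program $K$ of Theorem~\ref{thm:alt}, in
particular if $P$ contains no negation.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:inv} and Lemma~\ref{lem:lft}, $\dwfs^*=\Sem$ is invariant
under $\Lft$ and weak reductions. This gives the inclusion. Under the extra
assumption $K$ is a residual program of $\Lft(P)$, and both sides equal $\Read(K)$.
\end{proof}

\begin{example}
The restriction of weak reductions to negative programs cannot be dropped.
Consider
\[
b\vee l\la\naf p,\qquad l\vee p\la,\qquad q\la l,\ \naf q .
\]
The fact subsumes the first rule, and deleting that rule would yield $\naf b$. But
the least fixpoint transformation contains $b\vee q\la\naf p,\naf q$, which
survives all weak reductions. So $\wfds'$ does not derive $\naf b$.
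\end{example}

\section{Conclusion}\label{sec:concl}

As defined in \cite{wz03}, the semantics $\wfds$, $\dwfs^*$ and $\uwfs$ are
pairwise different. Argumentation, transformations, unfounded sets and bottom-up
evaluation can nevertheless be brought into agreement on finite propositional
programs, in two ways. Keeping all of $\TT$ leads to the minimal model semantics
$\Sem$, which is sound for stable models but may be inconsistent when there are
none. Keeping $\wfds'$ leads to a consistent semantics with a weaker set of
transformations. By Example~\ref{ex:main}, which uses only transformations of
Brass and Dix, this second semantics does not extend $\dwfs$. We have given no
corresponding characterization of $\wfds$ in its original form.

\end{document}
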